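\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\fro}{\mathrm{F}}

\title{A Short Proof of the Prediction Error Bound for Stable Dynamic Mode Decomposition Models with Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic mode decomposition with control (DMDc) fits a low-order model to snapshots of states and inputs. Lu, Shin, and Zavala bounded its prediction error when the data come, without noise, from a stable linear system and the low-order model is also stable. In this work, we obtain their bound by applying one estimate for unforced trajectories to the initial state and to each input. We also give explicit constants that decrease with the truncation orders and the sample size. Monotonicity in the orders comes from nested projections, and monotonicity in the sample size from a supremum over longer samples. Exact examples show that the model errors themselves need not be monotone and that stability of the low-order model has to be assumed.
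\end{abstract}

\section{Introduction}

Dynamic mode decomposition (DMD) turns snapshots of a high-dimensional system into a small linear model by means of a truncated singular value decomposition (SVD) \citep{schmid}. Its extension to systems with inputs, DMDc, is due to \citet{proctor}. A controller built on such a model relies on predictions beyond the training window, so one needs to know how far these can drift from the true state.

Several works address this question. \citet{korda} study the convergence of extended DMD to the Koopman operator. \citet{tartakovsky} bound the prediction error of DMD by iterating a recursion for the error, and \citet{heiland} give conditions under which DMD identifies a linear system exactly. For DMDc, \citet[Theorem~4]{lsz} give a four-term bound at every time instant, assuming that the system and the low-order model are both stable. They derive an error recursion in terms of the DMD modes, iterate it, expand its forcing into six terms, and regroup a double sum. The decrease of their constants is argued informally from Koopman convergence. The only other derivation that we know, in \citet{lz}, follows the same computation.

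In this work, we give a shorter proof under the same hypotheses. An input $u$ acts on a linear system as a new initial state $Bu$. It is therefore enough to compare two \emph{unforced} trajectories, and the four terms of the bound are one two-term estimate used twice. This removes the error recursion, the eigendecomposition, the six-term expansion, and the double sum. Koopman theory is not needed either. Our constants are built from norms of matrices in which a higher truncation order sets more entries to zero, followed by a supremum over longer samples.

The tools are classical. Comparing impulse responses is customary in model reduction (e.g., \citealp{duff}). The telescoping identity that we use is the linear case of ``Lady Windermere's fan'' \citep{hairer}, and related estimates for matrix powers appear in \citet[Lemma~5]{mania}. The observation that the least-squares estimate is a projection of the true matrices is taken from \citet{lsz}; see also \citet[Proposition~3.5]{heiland}. We prove these facts where we use them.

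Section~\ref{sec:dmdc} recalls the algorithm and Section~\ref{sec:acc} proves the bound. Section~\ref{sec:case} uses three exact examples to show the limits of the statement, and Section~\ref{sec:concl} concludes.

\section{DMD with Control (DMDc)}\label{sec:dmdc}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_\fro$ for the Frobenius norm. The true system is
\begin{equation}\label{eq:true}
x_{k+1}=Ax_k+Bu_k,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times q}.
\end{equation}
Fix a recorded trajectory of \eqref{eq:true}, finite or infinite. Its first $m$ samples give
\[
\Omega=\begin{bmatrix}x_1&\cdots&x_{m-1}\\ u_1&\cdots&u_{m-1}\end{bmatrix},\qquad
Y=[x_2~\cdots~x_m]=\Theta\Omega,\qquad \Theta:=[A~B].
\]
For each $m$, fix an SVD of $\Omega$ and an SVD of $Y$. Denote their truncations by $\hat U_s\hat\Sigma_s\hat V_s^T$ and $U_r\Sigma_rV_r^T$, where $1\le r\le s\le\operatorname{rank}\Omega$ and $r\le n$. These orders remain admissible when $m$ grows. DMDc forms the estimate
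\begin{equation}\label{eq:ls}
[\hat A~\hat B]=Y\hat V_s\hat\Sigma_s^{-1}\hat U_s^T
\end{equation}
and the low-order model
\begin{equation}\label{eq:rom}
\tilde x_{k+1}=\tilde A\tilde x_k+\tilde Bu_k,\qquad \tilde A=U_r^T\hat AU_r,\quad \tilde B=U_r^T\hat B.
\end{equation}
The predicted state is $\hat x_k=U_r\tilde x_k$ and the error is $e_k=x_k-\hat x_k$. Prediction starts at time $m$ from any $\tilde x_m$. The inputs $u_m,u_{m+1},\dots$ may be the recorded ones or any others.

Let $P=U_rU_r^T$ and $Q=\hat U_s\hat U_s^T$. We write $P_{r,m}$ and $Q_{s,m}$ for these orthogonal projectors when the indices matter. Since $U_r^TU_r=I$, model \eqref{eq:rom} gives
\begin{equation}\label{eq:lift}
\hat x_{k+1}=F\hat x_k+Gu_k,\qquad F:=P\hat AP,\quad G:=P\hat B.
\end{equation}
\citet{lsz} diagonalize $\tilde A=W\Lambda W^{-1}$ and set $\Phi=U_rW$ and $\Phi_{lf}^{-1}=W^{-1}U_r^T$. Their matrix $\Phi\Lambda^j\Phi_{lf}^{-1}$ is our $F^j$ for $j\ge1$. We do not require $\tilde A$ to be diagonalizable.

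\section{Predictive Accuracy of DMDc}\label{sec:acc}

We first bound the distance from $(F,G)$ to $(A,B)$, and then the distance between the trajectories.

\subsection{Preliminaries}

\textit{Assumption 1.} The spectral radius of $A$ satisfies $\rho(A)<1$.

\medskip
Fix $\bar\rho\in(\rho(A),1)$. The eigenvalues of $A/\bar\rho$ lie in the open unit disk, so its powers tend to zero. Hence
\[
C:=\sup_{i\ge0}\|A^i\|\,\bar\rho^{-i}<\infty .
\]

\subsection{Error Bound for DMDc Model}

We measure what the two truncations discard by
\begin{gather*}
\theta_{s,m}=\sup_{\ell\ge m}\|\Theta-\Theta Q_{s,\ell}\|_\fro,\\
\alpha_{r,m}=\sup_{\ell\ge m}\|A-P_{r,\ell}AP_{r,\ell}\|_\fro,\qquad
\beta_{r,m}=\sup_{\ell\ge m}\|B-P_{r,\ell}B\|_\fro,
\end{gather*}
where $\ell$ ranges over the sample sizes available in the record.

\begin{prop}\label{prop}
The numbers $\theta_{s,m}$, $\alpha_{r,m}$, $\beta_{r,m}$ are finite and nonincreasing in each index, and
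\[
\|A-F\|\le\theta_{s,m}+\alpha_{r,m},\qquad \|B-G\|\le\theta_{s,m}+\beta_{r,m}.
\]
\end{prop}

\begin{proof}
Inserting $Y=\Theta\Omega$ and $\Omega\hat V_s=\hat U_s\hat\Sigma_s$ in \eqref{eq:ls} gives $[\hat A~\hat B]=\Theta Q$. Thus $A-\hat A$ and $B-\hat B$ are blocks of $\Theta-\Theta Q$, and the inequalities follow from
\[
A-F=P(A-\hat A)P+(A-PAP),\qquad B-G=P(B-\hat B)+(B-PB).
\]
In the orthonormal bases of left singular vectors, $\Theta-\Theta Q$ is $\Theta$ with its first $s$ columns set to zero. Likewise, $A-PAP$ is $A$ with its leading $r\times r$ block set to zero, and $B-PB$ is $B$ with its first $r$ rows set to zero. For each sample size, their Frobenius norms are therefore at most $\|\Theta\|_\fro$ and nonincreasing in $s$ and $r$. The suprema inherit both properties, and they run over fewer $\ell$ as $m$ grows.
\end{proof}

We can now prove the theorem of \citet{lsz}. Their statement allows any $M>0$. The factor $\kappa$ below serves only to cover $M<1$.

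\begin{thm}\label{thm}
Let Assumption~1 hold. Fix $\bar\rho\in(\rho(A),1)$ and $M>0$, and put $\kappa=\max\{1,1/M\}$.

(i) Suppose that the DMDc model satisfies
\begin{equation}\label{eq:stab}
\|F^j\|\le M\bar\rho^{\,j}\qquad\text{for all } j\ge1,
\end{equation}
and let $a,b$ be any numbers such that
\begin{equation}\label{eq:ab}
\kappa\|(A-F)A^i\|\le a\bar\rho^{\,i}\quad\text{for all } i\ge0,\qquad \kappa\|B-G\|\le b.
\end{equation}
Then, for all inputs and all $k>m$,
\begin{equation}\label{eq:main}
\begin{split}
\|e_k\|\le{}& M\bar\rho^{\,k-m}\|e_m\|+Ma\,(k-m)\bar\rho^{\,k-1-m}\|x_m\|\\
&+Mb\sum_{i=0}^{k-1-m}\bar\rho^{\,k-1-m-i}\|u_{i+m}\|
+Ma\sum_{i=0}^{k-2-m}(i+1)\bar\rho^{\,i}\|Bu_{k-2-i}\|.
\end{split}
\end{equation}

(ii) One can take $a=M_{s,m}+M_{r,m}$ and $b=\varepsilon^B_s+\varepsilon^B_r$ with positive constants. Here $M_{s,m}$ and $\varepsilon_s^B$ are independent of $r$ and strictly decreasing in $s$ and $m$, while $M_{r,m}$ and $\varepsilon^B_r$ are independent of $s$ and strictly decreasing in $r$ and $m$.
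\end{thm}

\begin{proof}
(i) For vectors $v,w$ and $j\ge0$, telescoping gives
\[
A^jv-F^jw=F^j(v-w)+\sum_{i=0}^{j-1}F^{j-1-i}(A-F)A^iv .
\]
We have $\|F^l\|\le\kappa M\bar\rho^{\,l}$ for all $l\ge0$, so by \eqref{eq:ab} each of the $j$ summands has norm at most $Ma\bar\rho^{\,j-1}\|v\|$. Hence
\begin{equation}\label{eq:free}
\|A^jv-F^jw\|\le\|F^j\|\,\|v-w\|+Ma\,j\bar\rho^{\,j-1}\|v\|.
\end{equation}
Subtracting the solutions of \eqref{eq:true} and \eqref{eq:lift} yields
\[
e_k=\bigl(A^{k-m}x_m-F^{k-m}\hat x_m\bigr)
+\sum_{j=0}^{k-1-m}\bigl(A^jBu_{k-1-j}-F^jGu_{k-1-j}\bigr).
\]
Apply \eqref{eq:free} to every bracket. By \eqref{eq:stab}, the first bracket gives the first line of \eqref{eq:main}. The bracket with index $j$ has norm at most
\[
Mb\,\bar\rho^{\,j}\|u_{k-1-j}\|+Ma\,j\bar\rho^{\,j-1}\|Bu_{k-1-j}\|.
\]
These are the terms of the second line, with $i=k-1-m-j$ in the first sum and $i=j-1$ in the second.

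(ii) Fix any $\delta>0$ and set
\begin{equation}\label{eq:const}
\begin{aligned}
M_{s,m}&=\kappa C\theta_{s,m}+\tfrac{\delta}{s+m}, &\qquad \varepsilon_s^B&=\kappa\theta_{s,m}+\tfrac{\delta}{s+m},\\
M_{r,m}&=\kappa C\alpha_{r,m}+\tfrac{\delta}{r+m}, & \varepsilon_r^B&=\kappa\beta_{r,m}+\tfrac{\delta}{r+m}.
\end{aligned}
\end{equation}
Proposition~\ref{prop} and $\|A^i\|\le C\bar\rho^{\,i}$ give \eqref{eq:ab} and the monotonicity.
\end{proof}

The shorter argument loses nothing in the constants. Those in the proof of \citet{lsz} satisfy
\begin{gather*}
\|(A-\hat A)A^i\|\le M_{s,m}\bar\rho^{\,i},\qquad \|(\hat A-F)A^i\|\le M_{r,m}\bar\rho^{\,i},\\
\|B-\hat B\|\le\varepsilon_s^B,\qquad \|\hat B-G\|\le\varepsilon_r^B .
\end{gather*}
That proof also uses \eqref{eq:stab} at $j=0$, which means $M\ge1$ and $\kappa=1$. The triangle inequality then gives \eqref{eq:ab}, so part~(i) yields \eqref{eq:main} with exactly their constants as well.

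The choice \eqref{eq:const} is provably monotone because $P$ is applied to the fixed matrices $A$ and $B$, whereas $\hat A$ and $\hat B$ change with $s$ and $m$. For $M\ge1$ it does not involve $M$, which may then differ from model to model. The terms in $\delta$ only make positivity and decrease strict, and \eqref{eq:main} also holds with $\delta=0$.

The long-horizon estimate of \citet{lsz} follows as in their paper.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm}(i), if $\|u_k\|\le\bar u$ for all $k\ge m$, then
\[
\limsup_{k\to\infty}\|e_k\|\le\frac{Mb\,\bar u}{1-\bar\rho}+\frac{Ma\|B\|\bar u}{(1-\bar\rho)^2}.
\]
\end{cor}

\begin{proof}
The first line of \eqref{eq:main} tends to zero. The weights in the two sums add up to at most $(1-\bar\rho)^{-1}$ and $(1-\bar\rho)^{-2}$, respectively.
\end{proof}

\noindent\textit{Remark.} If $\Omega$ has full row rank, $s=n+q$, and $r=n$, then both projectors are identities from sample size $m$ onward, and the constants \eqref{eq:const} with $\delta=0$ vanish. At a fixed order $r<\operatorname{rank}B$, more data cannot remove the error: $G$ has rank at most $r$, so $\|B-G\|$ is at least the $(r+1)$st singular value of $B$ for every $m$.

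\section{Case Study}\label{sec:case}

The following examples are not used in the proof. They explain why \eqref{eq:stab} must be a hypothesis and why the decreasing constants must be understood as upper bounds. In each one $n=r=1$, so that $[F~G]=[\hat A~\hat B]=\Theta Q$.

\medskip
\textit{Stability of the low-order model.} Let $A=0$, $B=3$, and $s=1$, with the record $x_k=u_k=3^k$. For every $m\ge2$, $Q$ projects onto the span of $(1,1)^T$, and so $F=3/2$. Predicting from $\hat x_m=x_m$ with zero inputs gives $|e_k|=(3/2)^{k-m}3^m$. The right side of \eqref{eq:main} tends to zero for any constants and any $\bar\rho<1$. Thus Assumption~1 alone does not imply the bound, however large the sample.

\medskip
\textit{Sample size.} Let $A=0$, $B=1$, and $s=1$, with $x_1=0$, $u_1=1$, and $u_2=3/2$. For $m=2$ we have $\Omega=(0,1)^T$ and the model is exact. For $m=3$, the symmetric matrix
\[
\Omega=\begin{bmatrix}0&1\\1&3/2\end{bmatrix}
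\]
has eigenvalues $2$ and $-1/2$ and leading eigenvector $(1,2)^T$, which gives $(F,G)=(2/5,4/5)$. Both models satisfy \eqref{eq:stab} with $M=1$ and $\bar\rho=1/2$. For the second, $e_4=u_3/5-2\hat x_3/5$, so \eqref{eq:main} can hold for all $u_3$ only if $b\ge1/5$. Constants that decrease with $m$ must then have $b\ge1/5$ already at $m=2$, where the model is exact. Any such constants therefore have to cover the errors of later samples, as our suprema do.

\medskip
\textit{Truncation order.} Let $A=1/2$, $B=[1/2~~0]$, and $m=3$, with $x_1=0$, $u_1=(2,0)^T$, and $u_2=(0,1)^T$. The columns $(0,2,0)^T$ and $(1,0,1)^T$ of $\Omega$ are orthogonal, and the first is longer. Hence $\Theta Q=[0~~1/2~~0]$ for $s=1$ and $\Theta Q=[1/4~~1/2~~1/4]$ for $s=2$. The joint residual $\|\Theta-\Theta Q\|_\fro$ falls from $1/2$ to $\sqrt2/4$, but $\|B-\hat B\|$ rises from $0$ to $1/4$. A decreasing $\varepsilon_s^B$ thus cannot in general equal $\|B-\hat B\|$, as written in \citet[Theorem~3]{lsz}. It has to be an upper bound, as written in \citet{lz}.

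\section{Conclusions and Future Work}\label{sec:concl}

For noise-free data from a stable linear system and a stable DMDc model, the bound of Lu, Shin, and Zavala follows from superposition and one estimate for unforced trajectories. Nested projections and a supremum over sample sizes supply decreasing constants. Like the original constants, ours involve the true system matrices, and they also depend on the later part of the record. It would be useful to find excitation conditions under which they can be estimated from the first $m$ samples alone, and to allow for measurement noise.

\end{document}
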